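# SCALING CURVES CAN CERTIFY INSTABILITY: CORRUPTION FLOORS FOR BEST-OF-N WITH ORDERED VERIFIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accuracy and oracle-coverage curves do not determine how often nested best-of-N selection loses a correct answer. We ask how much loss they force. Assume conditionally i.i.d. candidates and an *ordered* verifier, meaning that on each input correctness is nondecreasing in score. From the two complete curves we construct one population that, among all ordered populations with those curves, minimizes corruption from $N$ to $M$ candidates for every $M\le 2N$. It also minimizes the probability of ever losing a correct answer between any two widths, and it is the unique population with these properties. Beyond doubling it need not minimize final corruption, but it is within a factor of two of the minimum. For ordered verifiers, doubling turnover persists exactly when the gap between coverage and accuracy persists, and we give its least limiting value in closed form. The ordering assumption is essential: without it, the same curves can be realized with at most one corruption along the entire infinite stream.

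## 1 INTRODUCTION

Studies of repeated sampling commonly report two curves: how often the pool contains a correct answer, and how often the verifier selects one (Brown et al., 2024). Neither shows whether a larger pool overturns an earlier success. Suppose coverage is $1-2^{-N}$ and accuracy is $0.8-0.6/(N+1)$. One verifier with these curves eventually loses a correct answer on 8% of runs at each doubling of the budget (Anonymous, 2026). How much better could another verifier with the same curves be?

Anonymous (2026) shows that scaling curves leave such losses unidentified, using two constructions. The first fixes accuracy but lets coverage change. The second fixes both curves, at one particular pair, and its stable population ranks candidates backwards on half of the inputs. This leaves open what a general pair of curves implies, especially when higher scores never signal lower correctness. For the curves above, we show that every verifier of that kind loses more than 5% at every doubling, and that 5% is the best constant. A verifier without that property can lose at most one answer per stream, however long it runs.

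The mechanism is an allocation problem. Accuracy fixes how many errors sit at each score quantile, and coverage fixes the distribution of input difficulty. Stability improves when high-scoring errors are concentrated on few inputs. Ordering limits that concentration through a convexity constraint. The extreme allocation turns out to be the left-curtain coupling of martingale transport (Beiglböck and Juillet, 2016; 2021).

We make three contributions. First, for ordered verifiers, we obtain attained lower bounds on corruption up to doubling and on anytime loss over every interval, with a unique common minimizer (Sections 3 and 4). Second, in the same class, we characterize persistent turnover and show that doubling is exactly the range in which this population always minimizes final corruption (Sections 5 and 6). Third, without ordering, we show that vanishing turnover is compatible with every pair of curves whose mean correctness converges at extreme scores (Section 7).

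## 2 MATCHING CURVES AND THE ORDERED MODEL

We use the candidate model of Anonymous (2026). A *population* is a random input $x$ with a jointly measurable *profile* $q_x:(0,1)\to[0,1]$. Candidate score quantiles $U_1,U_2,\dots$ are i.i.d. uniform and independent of $x$. Given $x$ and the quantiles, candidates are independently correct with probabilities $q_x(U_i)$. Let $C_N$ be the correctness of the candidate at $V_N=\max_{i\le N}U_i$.

Bars denote averages over inputs, and unbarred quantities refer to one profile. With difficulty $b_x=\int_0^1(1-q_x)$, accuracy and coverage are

$$A_N=N\int_0^1u^{N-1}q(u)\,du,\qquad \bar O_N=1-\mathbb E\,b_x^N. \tag{1}$$

For $M>N$, write $K=M-N$. *Corruption* is

$$h_{N,M}=\mathbb P(C_N=1,C_M=0)=NK\iint_{u<v}u^{N-1}v^{K-1}q(u)[1-q(v)]\,du\,dv, \tag{2}$$

and *repair* is $g_{N,M}=h_{N,M}+A_M-A_N$ (Anonymous, 2026, Proposition 2). Their sum is *turnover*. We also study *anytime loss*, which counts errors that are later repaired:

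$$\Lambda_{N,M}=\mathbb P(C_N=1\text{ and }C_n=0\text{ for some }N<n\le M). \tag{3}$$

**Matching populations.** Two populations *match* if their values of $\bar A_N$ and $\bar O_N$ agree for every $N$. Moments determine finite measures on $[0,1]$, so this means that they share the mean profile $\bar q$ almost everywhere and the law of $b_x$. Matching fixes $\bar g_{N,M}-\bar h_{N,M}$, so minimizing corruption also minimizes repair and turnover. We append an independent uniform variable to $x$ whenever ties between inputs need to be broken.

**Ordered verifiers.** A population is *ordered* if almost every $q_x$ is nondecreasing. On inputs with both correct and incorrect candidates, this is the concave-ROC condition of Dorner et al. (2025). It holds, for example, when scores are calibrated on each input. The limits $\ell_x=q_x(1-)$ then exist, and Corollary 2 of Anonymous (2026) gives, for every sequence $M_N>N$,

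$$\frac{M_N}{M_N-N}\,\bar h_{N,M_N}\longrightarrow\kappa:=\mathbb E[\ell_x(1-\ell_x)]\qquad(N\to\infty). \tag{4}$$

## 3 WHAT SCALING CURVES FORCE

For $t\in[0,1]$, define the correct and incorrect mass above quantile $t$:

$$D_x(t)=\int_t^1q_x(u)\,du,\qquad W_x(t)=1-t-D_x(t). \tag{5}$$

A profile is nondecreasing, up to a null set, exactly when $W_x$ is convex. Every profile satisfies $W_x(t)\ge(b_x-t)_+$, with equality at $t=0$ and $t=1$.

Let $\beta:(0,1)\to[0,1]$ be the quantile function of $b_x$, which lists inputs from easiest to hardest. For $m\in[0,1]$, set

$$P_m(t)=\int_0^m(\beta(s)-t)_+\,ds,\qquad H_m=\operatorname{conv}(\bar W-P_m), \tag{6}$$

where $\bar W(t)=\int_t^1(1-\bar q)$ and $\operatorname{conv}$ is the greatest convex minorant on $[0,1]$. The two curves determine these functions.

**Lemma 1 (Curtain population).** *Let $\bar q,\beta:(0,1)\to[0,1]$ be nondecreasing, with $\bar W\ge P_1$ and $\bar W(0)=P_1(0)$. There is an ordered population $(q_s^*)$, with $s$ uniform on $(0,1)$, that has mean profile $\bar q$, difficulties $\beta(s)$, and*

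$$\int_m^1W_s^*(t)\,ds=H_m(t)\qquad\text{for all }m,t\in[0,1]. \tag{7}$$

The curves of every ordered population satisfy these hypotheses. We call the result their *curtain population* and write $h^*_{N,M}$, $\Lambda^*_{N,M}$, and $\kappa^*$ for its population averages. Lemma 1 restates the lifted left-curtain coupling of Beiglböck and Juillet (2021) through the convex-hull formula of Beiglböck et al. (2020). Appendix A includes a direct proof.

**Theorem 1 (Sharp floors for ordered verifiers).** *Every ordered population satisfies the following bounds, each attained by its curtain population.*

1. *$\bar h_{N,M}\ge h^*_{N,M}$ whenever $N<M\le 2N$.*
2. *$\bar\Lambda_{N,M}\ge\Lambda^*_{N,M}$ for all $N<M$.*
3. *$\kappa\ge\kappa^*$.*

*If $\bar h_{N,2N}=h^*_{N,2N}$ for even one $N\ge2$, then $q_x$ has the same law as $q_s^*$, where profiles that agree almost everywhere are identified.*

Matching populations share $\bar A_N$, so part 2 is a statement about lifetimes. Given a correct answer at any width, the time until its first loss is stochastically largest in the curtain population.

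The proof starts from a comparison of tail masses.

**Lemma 2 (Tail comparison).** *In an ordered population, every set $E$ of inputs with probability $m$ satisfies*

$$\mathbb E[\mathbf 1_E D_x(t)]\le\int_0^mD_s^*(t)\,ds\qquad(0\le t\le1). \tag{8}$$

*Consequently, for all $k\ge1$ and $t_1,\dots,t_k\in[0,1]$,*

$$\mathbb E\prod_{i=1}^kD_x(t_i)\le\int_0^1\prod_{i=1}^kD_s^*(t_i)\,ds. \tag{9}$$

*Proof.* We have $\mathbb E[\mathbf 1_EW_x(t)]\ge\mathbb E[\mathbf 1_E(b_x-t)_+]\ge P_m(t)$. Hence $\mathbb E[\mathbf 1_{E^c}W_x]$ lies below $\bar W-P_m$. It is convex by ordering, so it also lies below $H_m$. Subtracting from $\bar W$ and using (5) and (7) gives (8).

Let $f_t$ be the nonincreasing rearrangement of $D_x(t)$ on $(0,1)$, and put $f_t^*(s)=D_s^*(t)$. Taking $E$ to contain the largest values of $D_x(t)$ gives $\int_0^mf_t\le\int_0^mf_t^*$ for every $m$. Applied to the curtain population itself, this shows that $f_t^*$ equals its nonincreasing rearrangement almost everywhere.

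A bounded, nonnegative, nonincreasing function $w$ is a positive mixture of indicators of initial intervals. Therefore

$$\int_0^1wf_t\le\int_0^1wf_t^*. \tag{10}$$

Writing each factor as an integral of its level sets,

$$\mathbb E\prod_iD_x(t_i)\le\int_{[0,1]^k}\min_i\mathbb P\{D_x(t_i)>y_i\}\,dy=\int_0^1\prod_if_{t_i}.$$

Replace the factors $f_{t_i}$ by $f^*_{t_i}$ one at a time. At each step the other factors have a nonnegative, nonincreasing product, so (10) applies. □

## 4 RECORD LAWS AS PRODUCTS OF TAIL MASSES

Lemma 2 extends to sums and integrals of products of tail masses with nonnegative weights. We now put the probabilities of preservation in that form. For $j\ge1$, define

$$D_j(t)=\int_t^1jv^{j-1}q(v)\,dv=jt^{j-1}D(t)+j(j-1)\int_t^1v^{j-2}D(v)\,dv, \tag{11}$$

where the right side means $D(t)$ when $j=1$. In particular, $A_j=D_j(0)$.

Let $\rho_j$ be the law on $[0,1]$ with distribution function $t^j$, with $\rho_0$ the point mass at zero. Define the cycle-index polynomials $Z_k$, whose coefficients are nonnegative, by

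$$\sum_{k\ge0}Z_k(y_1,\dots,y_k)z^k=\exp\Big(\sum_{j\ge1}\frac{y_jz^j}{j}\Big). \tag{12}$$

**Proposition 1 (Product expansions).** *For every profile, ordered or not,*

$$h_{N,M}=A_N-\frac NMA_M-\frac N{2K}\int D_K(t)^2\,\rho_{N-K}(dt)\qquad(N<M\le2N), \tag{13}$$

$$\Lambda_{N,M}=A_N-N\int Z_{K+1}\big(D_1(t),\dots,D_{K+1}(t)\big)\,\rho_{N-1}(dt)\qquad(N<M). \tag{14}$$

*Proof.* For integrable $f$ and $j\ge0$, Fubini's theorem gives

$$\int_0^1u^jf(u)\,du=\int\Big(\int_t^1f\Big)\rho_j(dt). \tag{15}$$

The old winner is correct and remains the winner with probability $N\int u^{M-1}q=(N/M)A_M$. It is correct and gives way to a correct final winner with probability

$$N\int_0^1u^{N-1}q(u)D_K(u)\,du=\frac N{2K}\int_0^1u^{N-K}\big[-(D_K^2)'(u)\big]\,du.$$

When $K\le N$, applying (15) and subtracting both probabilities from $A_N$ proves (13).

For (14), start with an incumbent at quantile $u$. Let $F_k(u)$ be the probability that every replacement among the next $k$ candidates is correct. Conditioning on the first candidate gives

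$$F_k(u)=uF_{k-1}(u)+I_k(u),\qquad I_k(u)=\int_u^1q(v)F_{k-1}(v)\,dv,$$

with $F_0=I_0=1$. For $|z|<1$, the series $F=\sum_kF_kz^k$ and $I=\sum_kI_kz^k$ satisfy $(1-zu)F=I$ and $I(u)=1+z\int_u^1qF$. Solving this linear equation gives

$$I(u)=\exp\Big(\int_u^1\frac{zq(v)}{1-zv}\,dv\Big)=\exp\Big(\sum_{j\ge1}\frac{D_j(u)z^j}{j}\Big).$$

Thus $I_k=Z_k(D_1,\dots,D_k)$. Finally, by (15),

$$\mathbb P(C_N=\dots=C_M=1)=N\int_0^1u^{N-1}q(u)F_K(u)\,du=N\int I_{K+1}\,d\rho_{N-1}.\qquad\square$$

*Proof of the bounds in Theorem 1.* Average (13) and (14) over inputs. Matching fixes the accuracy terms. By (11) and (12), each subtracted integral is a nonnegative combination of products of tail masses, so Lemma 2 shows that the curtain population maximizes its mean. This proves parts 1 and 2. Taking $M=2N$ and using (4) proves part 3. □

Appendix A proves uniqueness by examining equality in Lemma 2.

## 5 THE COVERAGE GAP AND PERSISTENT TURNOVER

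Write $\delta_N=\bar O_N-\bar A_N$ for the coverage gap. The limiting floor can be computed without constructing the curtain profiles.

**Corollary 1 (Least persistent turnover).** *For the curves of an ordered population, define*

$$\Gamma(m)=\inf_{0\le t<1}\frac{\bar W(t)-P_m(t)}{1-t}. \tag{16}$$

*Then $\Gamma$ is Lipschitz and, with $\gamma=-\Gamma'$,*

$$\kappa^*=\int_0^1\gamma(m)[1-\gamma(m)]\,dm. \tag{17}$$

*The limit $\delta_\infty$ exists. If $\delta_\infty=0$, every matching ordered population has $\kappa=0$. If $\delta_\infty>0$, then $\kappa^*>0$, and the least expected number of corruptions up to width $M$ among these populations is $(\kappa^*+o(1))\log M$.*

*Proof.* By (7), bounded convergence, and convexity,

$$\int_m^1(1-\ell_s^*)\,ds=\lim_{t\uparrow1}\frac{H_m(t)}{1-t}=\inf_{t<1}\frac{H_m(t)}{1-t}.$$

This equals $\Gamma(m)$, because $\Gamma(m)(1-t)\le H_m(t)\le\bar W(t)-P_m(t)$. Hence $\gamma(s)=1-\ell_s^*$ almost everywhere, which proves (17).

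For an ordered profile, $b_x<1$ exactly when $\ell_x>0$. Therefore $\delta_\infty=\mathbb E[\mathbf 1\{\ell_x>0\}(1-\ell_x)]$, which is positive exactly when $\kappa$ is. The expected number of corruptions is $\sum_{n<M}\bar h_{n,n+1}$. Theorem 1 minimizes every term, and (4) evaluates the sum. □

**A bound from one width.** A weaker certificate needs only two reported numbers.

**Proposition 2 (Gap inequality).** *For every ordered population and every $N$,*

$$\frac{\delta_{2N}}{2(2N-1)}\le\bar h_{N,2N}\le\frac{\delta_{2N}}2. \tag{18}$$

*Neither constant can be improved.*

*Proof.* View $q$ as the distribution function of a threshold $T\in[0,1]$, and put $e_j=1-A_j=\mathbb ET^j$. By (13),

$$2h_{N,2N}=e_{2N}-e_N^2=\operatorname{Var}(T^N). \tag{19}$$

The conditional gap is $e_{2N}-e_1^{2N}$. With $w=1/(2N-1)$, the Jensen, Hölder, and arithmetic–geometric mean inequalities give

$$e_1^{2N}\le e_N^2\le(e_1^{2N})^we_{2N}^{1-w}\le we_1^{2N}+(1-w)e_{2N}.$$

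Substitute into (19) and average. The profiles $q\equiv\varepsilon$ and $q\equiv1-\varepsilon$ approach the two constants as $\varepsilon\downarrow0$. □

**A solvable family.** Let $d:(0,1)\to[0,1/2]$ be nondecreasing, and put

$$q_s(u)=\tfrac12\mathbf 1\{u>\tfrac12-d(s)\}+\tfrac12\mathbf 1\{u>\tfrac12+d(s)\}. \tag{20}$$

Every input has difficulty $1/2$. The convex function $\int_m^1W_s\,ds$ lies below $\bar W-P_m$, equals it where $|t-\frac12|\ge d(m)$, and is affine on the remaining interval. It is therefore $H_m$, so (20) is a curtain population.

Taking $d(s)=\min\{s/1.2,\,1/2\}$ gives $\bar q(u)=0.2+0.6u$ and the curves in the introduction. Averaging (19) yields

$$h^*_{N,2N}=\frac{0.4}8+\frac{0.6}8\int_0^1[u^N-(1-u)^N]^2\,du=0.05+\frac{0.15}{2N+1}\left[1-\binom{2N}{N}^{-1}\right]. \tag{21}$$

Also $\kappa\le0.8\cdot0.2$ by concavity, with equality when every input has profile $\bar q$. By mixing the two populations, limiting doubling corruption takes exactly the values $[0.05,0.08]$ over ordered populations with these curves.

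## 6 EXPANSIONS BEYOND DOUBLING

The measure $\rho_{N-K}$ in (13) requires $K\le N$. The corresponding restriction in Theorem 1 cannot be relaxed at any pair of widths.

**Theorem 2 (The doubling threshold).** *Fix $M>2N$. Every ordered population satisfies*

$$\bar h_{N,M}\ge\max\left\{\frac12h^*_{N,M},\ h^*_{N,M}-\frac N{4M}\right\}. \tag{22}$$

*However, some ordered population has $\bar h_{N,M}<h^*_{N,M}$. For its curves, no ordered population minimizes both $\bar h_{N,M}$ and $\bar h_{2,4}$.*

*Proof of (22).* Split the pool into blocks of sizes $N$ and $K$. The first block's winner is correct and the second's is incorrect with probability $A_N(1-A_K)$. Splitting this event by which winner scores higher gives $h_{N,M}+g_{K,M}=A_N(1-A_K)$. Equivalently,

$$h_{N,M}+h_{K,M}=A_N+A_K-A_M-A_NA_K.$$

Lemma 2 and (11) imply $\bar h_{N,M}+\bar h_{K,M}\ge h^*_{N,M}+h^*_{K,M}\ge h^*_{N,M}$.

Since $K>N$, we have $u^{K-1}v^{N-1}\le u^{N-1}v^{K-1}$ for $u<v$, so (2) gives $h_{K,M}\le h_{N,M}$. Ordering also gives $q(u)[1-q(v)]\le1/4$ for $u<v$, so $h_{K,M}\le N/(4M)$. These two estimates prove (22). □

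For an expansion from 1 to 32 candidates, the curtain population is thus within $1/128$, or about 0.8 percentage points, of the least final corruption. The counterexample in Appendix A uses (20) with a narrow uncertain band.

## 7 WHAT CURVES ALLOW WITHOUT ORDERING

Corollary 1 forces a logarithmically growing expected number of corruptions whenever the coverage gap persists. Once individual profiles may decrease, that conclusion fails for every such pair of curves. Let

$$\mathcal V=\sup_{u_1<\dots<u_k}\sum_{i<k}[\bar q(u_i)-\bar q(u_{i+1})]_+$$

be the downward variation of the mean profile.

**Theorem 3 (Stable realizations without ordering).** *Every population has a matching population with $\{0,1\}$-valued profiles and the following properties.*

1. *If $\bar q(u)$ converges as $u\uparrow1$, then $\sup_{M>N}(\bar h_{N,M}+\bar g_{N,M})\to0$.*
2. *The expected total number of corruptions satisfies $\sum_{n\ge1}\bar h_{n,n+1}\le1+\mathcal V$.*
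3. *If $\bar q$ is nondecreasing, then almost surely at most one $n$ has $C_n=1$ and $C_{n+1}=0$.*

The construction first reduces to profiles with three values, $0$, $c$, and $1$. It then wraps the region with value $c$ around a circle and declares a random arc of relative length $c$ correct. This preserves each input's difficulty and the mean profile, while the rotation adds at most one descent. Appendix A gives the details.

Part 1 extends the vanishing-turnover example of Anonymous (2026, Corollary 1) from one pair of curves to all curves covered by that paper's population limit law. In part 3, one cannot be replaced by zero unless accuracy equals coverage, since a union bound over candidates gives $\delta_M\le M\bar h_{1,M}$.

## 8 RELATED WORK AND LIMITATIONS

The model, the flow integral (2), the limit (4), and the question of identification come from Anonymous (2026). Dorner et al. (2025) express per-input accuracy through the ROC curve and study concave ROC curves. The preprint *Better Pass@k, Worse Decisions* (2027) obtains sharp bounds on deployed accuracy from two pass curves, also attained by fixed couplings at all budgets. Our targets are joint laws across budgets, which are nonlinear in each input's profile.

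Under the threshold representation in Proposition 2, an ordered population defines a martingale coupling of $b_x$ and $T$. Left-curtain and shadow couplings, and their optimality for classes of linear costs, are due to Beiglböck and Juillet (2016; 2021). Lemma 1 is known, and (8) is a form of the minimality of shadows (Beiglböck et al., 2020). Cox and Vidmar (2019) study curtain transports for objectives that are nonlinear in a conditional expectation. Our argument also uses classical devices: rearrangement inequalities (Hardy et al., 1952), cycle-index generating functions as in Spitzer (1956), two-point decompositions from Skorokhod embedding (Kallenberg, 2002), and systematic sampling (Madow, 1949). What we add is the reduction of preservation to products of tail masses, the resulting floors and their range of validity, and the matching construction without ordering.

**Limitations.** All results concern conditionally i.i.d. candidates and fixed pointwise scores. Ordering is an assumption about individual inputs, and Theorem 3 shows that curves with a persistent gap cannot confirm it. The exact floors use both curves at every width, and we do not analyze their estimation from samples. For finite $M>2N$, Theorem 2 brackets the least final corruption but does not determine it.

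## 9 CONCLUSION

Accuracy and coverage determine a most stable ordered population. It attains the least corruption up to doubling, the least anytime loss over every interval, and the least limiting turnover. When scores are ordered on each input, a lasting gap between the two curves is therefore evidence of lasting answer loss. Without ordering, the same curves are compatible with a single loss per stream.

## A ADDITIONAL PROOF DETAILS

**Construction in Lemma 1.** The function $P_1-P_m$ is convex, so

$$P_1-P_m\le H_m\le\bar W-P_m,$$

with equality throughout at $t=0$ and $t=1$. Thus $H_m$ is continuous on $[0,1]$. Convexity of $\bar W$ gives $H_0=\bar W$. Also $H_1=0$, since it is convex, nonnegative, and zero at both endpoints.

Fix $m<m'$, and put $Q=P_{m'}-P_m$ and $\Delta=H_m-H_{m'}$. The function $H_{m'}+Q$ is a convex minorant of $\bar W-P_m$. Hence $\Delta\ge Q$, with equality at both endpoints.

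We claim that $\Delta$ is convex. Take $t\in(0,1)$. If $H_{m'}(t)=\bar W(t)-P_{m'}(t)$, then $\Delta(t)\le Q(t)$, so a supporting line of $Q$ at $t$ also supports $\Delta$. Otherwise $H_{m'}$ is affine near $t$, as is any greatest convex minorant where it lies strictly below a continuous function. In that case $\Delta$ is convex near $t$.

Thus $\Delta$ has a local supporting line at every interior point. Suppose it exceeded one of its chords, and take the rightmost point at which the excess is maximal. The excess has a horizontal local supporting line there and is therefore locally constant, a contradiction. This proves the claim.

Let $\bar\beta$ be the average of $\beta$ on $(m,m')$. The convex function $\Delta/(m'-m)$ dominates $(\bar\beta-t)_+$ and equals it at both endpoints. Its slopes therefore lie in $[-1,0]$ and its values in $[0,1]$. In particular, $m\mapsto H_m(t)$ is Lipschitz.

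For almost every $s$, the functions $k(H_s-H_{s+1/k})$ converge at all rational $t$. They are 1-Lipschitz, so they converge uniformly. Their limit $W_s^*$ is convex, has slopes in $[-1,0]$, and satisfies $W_s^*(0)=\beta(s)$ and $W_s^*(1)=0$. Integrating in $s$ proves (7) for rational $t$, and continuity extends it to all $t$. Set $q_s^*=1+(W_s^*)'$, using right derivatives. The case $m=0$ of (7) gives the required mean profile. □

**Uniqueness in Theorem 1.** Suppose $\bar h_{N,2N}=h^*_{N,2N}$ with $N\ge2$. Let $f$ be the nonincreasing rearrangement of $A_N(x)$. Choose a uniform rank $S=S(x)$ with $A_N(x)=f(S)$, and let $f^*(s)$ be the width-$N$ accuracy of $q_s^*$. Equation (13) gives $\int f^2=\int(f^*)^2$.

By (11), $A_N=N(N-1)\int_0^1t^{N-2}D(t)\,dt$. Integrating (8) for $E=\{S\le m\}$ gives $\int_0^mf\le\int_0^mf^*$. As in (10), it follows that $\int f(f^*-f)\ge0$. Now

$$0=\int\big[(f^*)^2-f^2\big]=\int(f^*-f)^2+2\int f(f^*-f),$$

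so $f=f^*$ almost everywhere.

Thus (8), for $E=\{S\le m\}$, becomes an equality after integration against a density that is positive on $(0,1)$. By continuity it is an equality for every $t$. Since $m$ is arbitrary, $\mathbb E[D_x(t)\mid S]=D_S^*(t)$. By (9),

$$\mathbb E\big[(D_x(t)-D_S^*(t))^2\big]=\mathbb E[D_x(t)^2]-\mathbb E[D_S^*(t)^2]\le0.$$

Almost surely, $D_x$ and $D_S^*$ agree at all rational points and hence everywhere. Differentiating proves the claim. □

**Counterexample in Theorem 2.** In (20), take $d(s)=0$ for $s\le1/2$ and $d(s)=\varepsilon$ otherwise. The curtain population then has two equally likely profiles $\bar q\pm\eta$, where

$$\eta=\tfrac14\mathbf 1_{(1/2-\varepsilon,\,1/2]}-\tfrac14\mathbf 1_{(1/2,\,1/2+\varepsilon]}.$$

The population in which every input has profile $\bar q$ is ordered and matches it. Let $\bar h_{N,M}$ denote its corruption. The terms of (2) that are linear in $\eta$ cancel, so

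$$h^*_{N,M}-\bar h_{N,M}=-NK\iint_{u<v}u^{N-1}v^{K-1}\eta(u)\eta(v)\,du\,dv.$$

On the support of the integrand, with $N$ and $M$ fixed,

$$u^{N-1}v^{K-1}=2^{2-M}\big[1+2(N-1)(u-\tfrac12)+2(K-1)(v-\tfrac12)+O(\varepsilon^2)\big].$$

The primitive $\Psi(u)=\int_0^u\eta$ vanishes at both endpoints and has $\int\Psi^2=\varepsilon^3/24$. Integration by parts shows that the integrals of $\eta(u)\eta(v)$ over $\{u<v\}$ against $1$, $u-\frac12$, and $v-\frac12$ are $0$, $\frac12\int\Psi^2$, and $-\frac12\int\Psi^2$, respectively. Hence

$$h^*_{N,M}-\bar h_{N,M}=\frac{NK(K-N)\,2^{2-M}}{24}\,\varepsilon^3+O(\varepsilon^4).$$

This is positive for small $\varepsilon$ because $K>N$. By Theorem 1, only the curtain population minimizes $\bar h_{2,4}$, so no population minimizes both quantities. □

**Three-level profiles for Theorem 3.** Let $r$ be the nondecreasing rearrangement of $\bar q$. There is a measure-preserving map $\sigma$ of the unit interval with $\bar q=r\circ\sigma$ almost everywhere (Ryff, 1970). Take $\sigma$ to be the identity when $\bar q$ is nondecreasing. Since $\{\sigma>t\}$ has measure $1-t$,

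$$\int_t^1(1-r)=\mathbb E\int_{\{\sigma>t\}}(1-q_x)\ge\mathbb E(b_x-t)_+,$$

with equality at $t=0$. Lemma 1 therefore supplies an ordered population with mean profile $r$ and the original difficulty law.

Each of its profiles is the distribution function of a law $\nu$ on $[0,1]$ whose mean is the difficulty $b$. Draw $(t_-,t_+)=(b,b)$ with probability $\nu(\{b\})$. Distribute any remaining probability as

$$\frac{t_+-t_-}{\int(t-b)_+\,\nu(dt)}\,\mathbf 1\{t_-<b<t_+\}\,\nu(dt_-)\,\nu(dt_+).$$

Put $c=(t_+-b)/(t_+-t_-)$, with $c=0$ when the endpoints coincide. The law with mass $c$ at $t_-$ and $1-c$ at $t_+$ has mean $b$. These laws average to $\nu$, because $\int(t-b)_+\,d\nu=\int(b-t)_+\,d\nu$. Consequently the profiles

$$\tilde q(u)=c\,\mathbf 1\{\sigma(u)>t_-\}+(1-c)\,\mathbf 1\{\sigma(u)>t_+\}$$

form a population matching the original one. All of them are nondecreasing functions of the same $\sigma$. Thus, for $u$ and $v$ outside a fixed null set,

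$$\mathbb E[\tilde q(u)-\tilde q(v)]_+=[\bar q(u)-\bar q(v)]_+. \tag{23}$$

**Rounding and counting corruptions.** Let $J=\{t_-<\sigma\le t_+\}$ and $\theta(u)=|J\cap(0,u)|/|J|$, with $\theta\equiv1$ if $J$ is null. Draw an independent uniform $\omega$ as part of the input, and define

$$q^\circ(u)=\mathbf 1\{\operatorname{frac}(\omega+\theta(u))<\tilde q(u)\}.$$

Averaging over $\omega$ recovers $\tilde q(u)$. Outside $J$, we have $q^\circ=\tilde q$. The map $\theta$ sends the uniform law on $J$ to the uniform law on $[0,1]$, so $q^\circ=1$ on exactly a fraction $c$ of $J$. Every input keeps its difficulty, and this population also matches the original one.

For $u\le v$, the event $\{q^\circ(u)=1,\ q^\circ(v)=0\}$ requires the uniform variable $\operatorname{frac}(\omega+\theta(u))$ to lie in $[\tilde q(v)-\theta(v)+\theta(u),\ \tilde q(u))$. Its probability over $\omega$ is therefore at most $\theta(v)-\theta(u)+[\tilde q(u)-\tilde q(v)]_+$. The running maxima are independent of the input, so (23) gives

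$$\bar h_{N,M}\le\mathbb E[\bar\theta(V_M)-\bar\theta(V_N)]+\mathbb E[\bar q(V_N)-\bar q(V_M)]_+. \tag{24}$$

Here $\bar\theta=\mathbb E\theta$ is continuous and nondecreasing, takes values in $[0,1]$, and has $\bar\theta(1)=1$.

If $\bar q(u)\to a$, the right side of (24) is at most $\mathbb E[1-\bar\theta(V_N)]+2\,\mathbb E\sup_{u\ge V_N}|\bar q(u)-a|$. This bound is free of $M$ and tends to zero. Since $\bar A_N\to a$, repair also vanishes uniformly, which proves part 1.

Sum (24) over adjacent widths. The first terms telescope to at most $1$, and the second terms sum to at most $\mathcal V$. This proves part 2.

If $\bar q$ is nondecreasing, then $J$ is an interval, with $q^\circ=0$ to its left and $q^\circ=1$ to its right. Across $J$, the fractional part makes one full turn, so the values there follow the pattern $0,1,0$ or $1,0,1$, possibly with empty blocks. In either case the whole profile follows the pattern $0,1,0,1$. The nondecreasing sequence $V_n$ crosses its only descent at most once, which proves part 3. □
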